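\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,cite}
\usepackage[margin=1in]{geometry}

\newcommand{\diam}{\mathsf{diam}}
\newcommand{\width}{\mathsf{width}}
\newcommand{\conv}{\mathsf{conv}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[2]{\left\langle #1 , #2 \right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\def\transp{^{\mathsf{T}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Every convex body is close to a well-conditioned polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The condition number of a function relative to a polytope is governed by the ratio of the diameter of the polytope to its {\em facial distance}. This ratio can be exponential in the dimension, even for random polytopes. We show that the shape of a convex set never forces this behavior. Let $K\subseteq\R^m$, $m\ge2$, be a convex body whose John ellipsoid is centered at the origin, and let $0<\eps\le1/2$. We construct a simplicial polytope between $(1-\eps)K$ and $K$ whose facial distance is, in every norm, at least $\eps\cdot\width(K)/(m\log(m/\eps))^C$, where $C$ is an absolute constant. The dependence on $\eps$ is optimal up to the logarithmic factor.

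The polytope may have exponentially many vertices. Nevertheless, if $K$ is in John position and is given by a membership oracle, then with high probability a short random seed determines such a polytope, and linear functions can be optimized over it exactly in real-number time polynomial in $m$ and $\log(1/\eps)$. By polarity, $K$ is also within a factor $1-\eps$ of a simple polytope on which the simplex method with Dantzig's rule needs at most $\eps^{-1}(m\log(m/\eps))^{O(1)}$ pivots, for every objective and every starting vertex.
\end{abstract}

\section{Introduction}
\label{sec.intro}

Let $A\in\R^{m\times n}$, and let $f$ be $L_f$-smooth and $\mu_f$-strongly convex on the convex hull $\conv(A)$ of the columns of $A$. Gutman and Pe\~na~\cite{GutmP18} introduced a condition number $L_{f,A}/\mu_{f,A}$ of $f$ relative to this polytope. They showed that it bounds the linear rate of the Frank-Wolfe algorithm with away steps, and that
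\begin{equation}\label{eq.GP}
\frac{L_{f,A}}{\mu_{f,A}}\le\frac{L_f}{\mu_f}\cdot\frac{\diam(A)^2}{\Phi(A)^2}.
\end{equation}
Here $\Phi(A)$ is the {\em facial distance} of Pe\~na and Rodr\'iguez~\cite{PenaR19}, which equals the pyramidal width of Lacoste-Julien and Jaggi~\cite{LacoJ15}. For a quadratic function, the relative condition number is a squared ratio of diameter to facial distance, and the classical one is a squared ratio of diameter to width.

The facial distance thus stands in for the width, but the two behave very differently. The width depends only on the overall shape of a set. The facial distance depends on every face, and a single nearly degenerate face makes it small. In high dimension such faces are hard to avoid. Rademacher and Shu~\cite{RadeS20} proved that for about $2m$ independent Gaussian points in $\R^m$ the ratio $\diam(A)/\Phi(A)$ is exponential in $m$ with probability bounded away from zero. So random perturbation, which repairs an ill-conditioned matrix, does not repair an ill-conditioned polytope. This raises a basic question. Is there a convex body all of whose polyhedral approximations are exponentially ill-conditioned, even after a linear change of variables?

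We show that there is not. For every convex body $K\subseteq\R^m$, $m\ge2$, whose John ellipsoid is centered at the origin, and every $0<\eps\le1/2$, we construct a simplicial polytope $\conv(A)$ such that
\begin{equation}\label{eq.main}
(1-\eps)K\subseteq\conv(A)\subseteq K
\qquad\text{and}\qquad
\Phi(A)\ge\frac{\eps\cdot\width(K)}{(m\log(m/\eps))^{C}}.
\end{equation}
The constant $C$ is absolute, and one polytope works for all norms. For this polytope the facial distance in~\eqref{eq.GP} can therefore be replaced by the width, at a polynomial cost and for all objective functions at once. The exponent of $\eps$ in~\eqref{eq.main} cannot be improved, and some power of $m$ is necessary.

The construction is also effective. Given a membership oracle for $K$ in John position and a random seed, we obtain with high probability an exact linear optimization oracle for $\conv(A)$. It runs in real-number time polynomial in $m$ and $\log(1/\eps)$. Applying the construction to the polar body gives a simple polytope close to $K$ on which Dantzig's pivot rule solves every linear program in a number of pivots polynomial in $m$ and $1/\eps$.

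These results are structural, and they have three limitations. The polytope may have exponentially many vertices even if $K$ has few. The constant $C$ is very large, and we have not tried to reduce it. Finally, the algorithmic bounds concern the approximating polytope and do not give a faster method for optimizing over $K$ itself.

Our work relates to several earlier lines of research. The facial distance has been computed or bounded for structured polytopes in~\cite{DezaMPW26,LacoJ15,PenaW26}. Deza, Mart\'inez-Rubio, Pe\~na, and Wirth~\cite{DezaMPW26} also proved that $\Phi(A)\le\sqrt{2/m}\,\diam(A)$ for every $m$-dimensional polytope in the Euclidean norm. For general bodies, Arya, Arya, da Fonseca, and Mount~\cite{AryaAFM19} construct approximations with few faces by arranging that shallow caps contain a bounded number of points. They treat the dimension as a constant, whereas we need at most $m$ points per cap and a cap depth that is inverse polynomial in $m$. To our knowledge, no bound of the form~\eqref{eq.main} has appeared for general convex bodies, even for fixed $\eps$.

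The closest antecedent of our method is the result of Choudhary, Kachanovich, and Wintraecken~\cite{ChouKW20} that a suitable Coxeter triangulation of flat space is a Delaunay triangulation with an inverse polynomial margin. The margins obtained by perturbing general point sets, as in~\cite{BoisDG14}, decay at least exponentially with the dimension. We blend many lattices so as to follow a varying Hessian while keeping the margin polynomial. We also use the log-Laplace transform studied by Bubeck and Eldan~\cite{BubeE15}, rounding with random offsets in the manner of Saks and Zhou~\cite{SaksZ99}, and the staircase triangulation of a product of simplices~\cite{DeLoRS10}. The pivot bound uses an argument of Kitahara and Mizuno~\cite{KitaM13}.

Section~\ref{sec.main} states and proves the approximation theorem. Section~\ref{sec.algos} constructs the oracle and gives the consequences for the Frank-Wolfe and simplex methods.

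\section{Well-conditioned approximations of a convex body}
\label{sec.main}

Throughout, $m\ge2$ and $0<\eps\le1/2$. We write $|\cdot|$ for the Euclidean norm and its operator norm, $\B$ for the Euclidean unit ball, and $\1$ for the vector of ones. We identify a matrix with its set of columns. All constants in $O(\cdot)$ are absolute.

\subsection{The facial distance and shallow caps}
\label{subsec.results}

Suppose $\R^m$ has a norm $\|\cdot\|$ with dual norm $\|\cdot\|^*$. The facial distance of a finite set $A$ and the width of a convex body $K$ are
\[
\Phi(A):=\min_{F}\dist(F,\conv(A\setminus F)),\qquad
\width(K):=\min_{\|u\|^*=1}\;\max_{x,y\in K}\ip{u}{x-y},
\]
where $F$ ranges over the nonempty proper faces of $\conv(A)$. We control the facial distance through the following stronger property.

\begin{definition}
Let $\gamma>0$. A finite set $A\subseteq\R^m$ is {\em $\gamma$-simplicial} if for every $u$ with $|u|=1$ at most $m$ points $a\in A$ satisfy $\ip{u}{a}\ge\max_{b\in A}\ip{u}{b}-\gamma$.
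\end{definition}

Suppose $A$ is $\gamma$-simplicial and $\conv(A)$ is full-dimensional. Then every facet contains exactly $m$ points of $A$, and all other points of $A$ are farther than $\gamma$ from the hyperplane of that facet. In particular, $\conv(A)$ is simplicial and every point of $A$ on its boundary is a vertex. The set of vertices is again $\gamma$-simplicial.

The following is our main result. We prove it in Section~\ref{subsec.proof.main}.

\begin{theorem}\label{thm.main}
There is an absolute constant $C_0$ such that for every convex body $K$ with $\B\subseteq K\subseteq m\B$ there is a $\gamma$-simplicial set $A$ with
\[
(1-\eps)K\subseteq\conv(A)\subseteq K,\qquad \gamma=\frac{\eps}{(m\log(m/\eps))^{C_0}}.
\]
\end{theorem}

\begin{corollary}\label{cor.phi}
Let $K\subseteq\R^m$ be a convex body whose John ellipsoid is centered at the origin. Then there is a simplicial polytope whose vertex set $A$ satisfies~\eqref{eq.main} in every norm, with $C=C_0+3$.
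\end{corollary}

\begin{proof}
The statement is invariant under linear maps, so by John's theorem we may assume $\B\subseteq K\subseteq m\B$. Let $A$ be the vertex set given by Theorem~\ref{thm.main}. A nonempty proper face $F$ is the intersection of at most $m$ facets. The sum of the Euclidean distances to their hyperplanes is affine on $\conv(A)$ and $m$-Lipschitz. It vanishes on $F$ and is at least $\gamma$ on $A\setminus F$. Hence the Euclidean facial distance is at least $\gamma/m$.

For any norm, the ball of radius $\width(K)$ lies in $K-K\subseteq2m\B$, so $\|x\|\ge\width(K)|x|/(2m)$. Therefore $\Phi(A)\ge\gamma\cdot\width(K)/(2m^2)$.
\end{proof}

Recall from~\cite{GutmP18} that $L_{f,A}$ and $\mu_{f,A}$ are the supremum and infimum of
\[
\frac{2\,(f(Ax)-f(u)-\ip{\nabla f(u)}{Ax-u})}{\min\{\|x-z\|_1^2:\ z\in\Delta_{n-1},\ Az=u\}}
\]
over $x$ in the standard simplex $\Delta_{n-1}$ and $u\in\conv(A)$ with $u\ne Ax$. Inequality~\eqref{eq.GP}, which is~\cite[Corollary 2]{GutmP18}, gives the following.

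\begin{corollary}\label{cor.cond}
Let $K$ and $A$ be as in Corollary~\ref{cor.phi}. If $f$ is $L_f$-smooth and $\mu_f$-strongly convex on $K$ in some norm, with $\mu_f>0$, then in that norm
\[
\frac{L_{f,A}}{\mu_{f,A}}\le\frac{L_f}{\mu_f}\cdot\frac{\diam(K)^2}{\width(K)^2}\cdot\frac{(m\log(m/\eps))^{2C}}{\eps^2}.
\]
\end{corollary}

The bound of~\cite{DezaMPW26} quoted above shows that a factor $\sqrt m$ must be lost in~\eqref{eq.main} when $K=\B$ and $\eps$ is fixed. The next proposition shows that the factor $\eps$ is also necessary.

\begin{proposition}\label{prop.ball}
If $\eps\le1/3$ and $(1-\eps)\B\subseteq\conv(A)\subseteq\B$, then $\Phi(A)\le12\eps$ in the Euclidean norm.
\end{proposition}

\begin{proof}
Let $a$ be a vertex and $\phi:=\dist(a,\conv(A\setminus\{a\}))\ge\Phi(A)$. We may assume $\phi\ge2\eps$. Choose a unit vector $u$ with $\ip{u}{a-b}\ge\phi$ for all $b\in A\setminus\{a\}$, and let $P_t:=\{x\in\conv(A):\ip{u}{a-x}\le t\}$. For $t\le\phi$ we have $P_t-a=(t/\phi)(P_\phi-a)$.

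Since $1-\eps\le\ip{u}{a}\le1$, the cap $P_{2\eps}$ contains $\{x\in(1-\eps)\B:\ip{u}{x}\ge1-2\eps\}$, which has diameter at least $2\sqrt\eps$. Likewise $P_\phi$ lies in $\{x\in\B:\ip{u}{x}\ge1-3\phi/2\}$, which has diameter at most $2\sqrt{3\phi}$. Thus $2\sqrt\eps\le(2\eps/\phi)\cdot2\sqrt{3\phi}$, that is, $\phi\le12\eps$.
\end{proof}

\subsection{A polyhedral model of a self-concordant function}
\label{subsec.model}

The proof of Theorem~\ref{thm.main} rests on an analogous statement for functions. Let $M$ be an integer larger than a sufficiently large absolute constant, and put $\eta:=M^{-140}$. Let $\psi:\R^m\to\R$ be a $C^3$ convex function. Write $H(p):=\nabla^2\psi(p)$, and let $\|y\|_p:=\ip{H(p)y}{y}^{1/2}$ be the local norm at the point $p$. We assume that for some $\Gamma$ and all $p,y\in\R^m$
\begin{equation}\label{eq.assume}
I\preceq H(p)\preceq\Gamma I,\qquad
|D^3\psi(p)[y,y,y]|\le2\eta\|y\|_p^3,\qquad
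2m^2\log(\Gamma/\eta)\le M.
\end{equation}
In particular $m\le M$. By~\cite[Theorem 2.1.1]{NestN94}, if $t:=\eta\|x-p\|_p<1$ then
\begin{equation}\label{eq.sc}
(1-t)^2H(p)\preceq H(x)\preceq(1-t)^{-2}H(p).
\end{equation}

\begin{proposition}\label{prop.model}
Assume~\eqref{eq.assume}. Then there is a map $q\mapsto v(q)$ on $\R^m$ with finitely many values on each bounded set, and for each value $v$ there are an affine function $\ell_v$ with gradient $x_v$ and a number $\rho_v>0$, such that the following holds for all $p\in\R^m$. Let
\[
F(p):=\sup_v\ell_v(p),\qquad V(p):=\{v:\ell_v(p)\ge F(p)-M^{-75}\}.
\]
\begin{itemize}
\item[(a)] $|F(p)-\psi(p)|\le m$.
\item[(b)] $V(p)$ has at most $m+1$ elements.
\item[(c)] Every $v\in V(p)$ satisfies $|\rho_v/\|e_1\|_p-1|\le M^{-138}$, and distinct $v,v'\in V(p)$ satisfy
\[
M^{-31}\|e_1\|_p\le|\ip{e_1}{x_v-x_{v'}}|\le M\|e_1\|_p.
\]
\item[(d)] For every $v\in V(p)$ there is $\tau\in[-1,1]$ such that $v(x)=v$ for all $x$ within $\|\cdot\|_p$-distance $M^{-45}$ of $p+\tau e_1/\|e_1\|_p$.
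\end{itemize}
\end{proposition}

To see the idea, suppose that $H=T\transp(I-\delta\1\1\transp)T$ is constant, where $\delta>0$ is small. For $k\in\Z^m$ the function
\[
\psi(x)-\tfrac12|k-Tx|^2+\tfrac\delta2\ip{\1}{k-Tx}^2
\]
is affine. If it is nearly maximal at $p$ among all $k$, then $k$ is the rounding of $Tp+\tau\1$ for a small scalar $\tau$. As $\tau$ varies, only $m+1$ roundings occur.

When $H$ varies, no single lattice fits everywhere. We average the above expression over polynomially many lattices, whose weights fade in and out. We arrange that their rounding thresholds stay apart, and that the weights jump only at thresholds of lattices with large weight. The rest of this subsection carries out the construction with the parameters
\[
\sigma:=M^{-10},\quad\delta:=M^{-13},\quad s:=M^{-30},\quad\gamma_0:=M^{-75},\quad\zeta:=M^{-80}.
\]

Call positive definite matrices $H,H'$ {\em $t$-close} if $H\preceq(1+t)H'$ and $H'\preceq(1+t)H$. For use in Section~\ref{sec.algos}, we allow inexact data. Fix any functions $\tilde\psi,\tilde g,\tilde H$, not necessarily continuous, such that for all $q$
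\begin{equation}\label{eq.estimates}
|\tilde\psi(q)-\psi(q)|\le\eta,\qquad\|\tilde g(q)-\nabla\psi(q)\|_q^*\le\eta,\qquad\tilde H(q)\text{ is $\eta$-close to }H(q).
\end{equation}

\paragraph{Frames.}
For $H\succ0$ let $R(H)$ be the upper triangular matrix with positive diagonal such that $R(H)\transp HR(H)=I$. If $H,H'$ are $t$-close and $t\le1$, then
\begin{equation}\label{eq.chol}
|R(H)^{-1}R(H')-I|=O(\sqrt m\,t).
\end{equation}
Indeed, a congruence by $R(H)$ reduces this to $H=I$. Along the segment from $I$ to $H'$, the triangular matrix $X=R^{-1}\dot R$ satisfies $X+X\transp=-R\transp(H'-I)R$, so its Frobenius norm is $O(\sqrt m\,t)$.

The next lemma gives piecewise constant approximations $R_c$ of $R$. The number $d_c$ measures the distance to a discontinuity.

\begin{lemma}\label{lem.frames}
For $c=1,\dots,3M$ there are maps $H\mapsto R_c(H)\in\R^{m\times m}$ and $H\mapsto d_c(H)\ge0$ on the positive definite matrices such that $R_c$ has finitely many values on each compact set and the following holds.
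\begin{itemize}
\item[(i)] $|R(H)^{-1}R_c(H)-I|\le M^{-92}$.
\item[(ii)] If $H,H'$ are $M^2\eta$-close, then $|d_c(H)-d_c(H')|\le M^{-43}$. If in addition $d_c(H)>M^{-43}$, then $R_c(H)=R_c(H')$.
\item[(iii)] If $H$ is $\eta$-close to a matrix between $I$ and $\Gamma I$, then $d_c(H)\ge3\sigma$ for some $c$.
\end{itemize}
\end{lemma}

\begin{proof}
To round a real number will mean to replace it by a nearest point of a grid of mesh $M^{-94}$. Each rounding below, for each $c$, uses its own grid. The offsets of these grids are uniform, independent, and the same for all $H$.

Let $r_1,\dots,r_m$ be the columns of $R(H)$, with diagonal entries $r_{jj}$. We define the columns $\hat r_1,\dots,\hat r_m$ of $R_c(H)$ in order. Round $\log r_{jj}$ and call the result $\log\hat r_{jj}$. Then write
\begin{equation}\label{eq.column}
\frac{\hat r_{jj}}{r_{jj}}\,r_j=\hat r_{jj}e_j+\sum_{l<j}y_l\hat r_l,
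\end{equation}
and obtain $\hat r_j$ by rounding each $y_l$ on the right. Let $d_c(H)$ be the least distance, in units of the mesh, from one of the numbers being rounded to a midpoint of its grid. On a compact set each rounding has finitely many outcomes.

The $r_j$ are orthonormal for the norm induced by $H$. In that norm $\hat r_j-r_j$ has length at most $mM^{-94}$, by induction on $j$. This gives (i).

For (ii), run the procedure on $H$ and $H'$ in parallel. As long as all earlier roundings agree, the next two numbers to be rounded differ by $O(\sqrt m\,M^2\eta)\le M^{-94}M^{-43}$. For the logarithms this follows from~\eqref{eq.chol}. For the $y_l$ it follows by subtracting the two versions of~\eqref{eq.column} and using~\eqref{eq.chol} and (i). So either all roundings agree and $|d_c(H)-d_c(H')|\le M^{-43}$, or the first disagreement shows that both $d_c(H)$ and $d_c(H')$ are at most $M^{-43}$.

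For (iii), each number being rounded is independent of the offset of its own grid. Hence for fixed $H$ we have $d_c(H)<4\sigma$ with probability at most $8m^2\sigma\le1/2$. The matrices between $I$ and $\Gamma I$ have an $\eta$-net in operator norm of size at most $(3\Gamma/\eta)^{m^2}\le e^M$. With probability at least $1-e^M8^{-M}\ge1-2^{-M}$, every point of the net has $d_c\ge4\sigma$ for some $c$. Then (iii) follows from (ii).
\end{proof}

\paragraph{Layers and their weights.}
Let $Q$ be $(I-\delta\1\1\transp)^{-1/2}$ times an orthogonal matrix that maps $e_1$ to $\1/\sqrt m$. Make $3Mm+1$ copies of each index $c$, and call the copies {\em layers}. Number them $i=1,\dots,N$, where $N\le10M^3$. If layer $i$ is a copy of $c$, put
\[
T_i(q):=QR_c(\tilde H(q))^{-1},\qquad d_i(q):=d_c(\tilde H(q)),\qquad\theta_i(q):=T_i(q)q+\omega_i\1,
\]
where $\omega_i:=(i+2Ni^2)/(6N^3)$. For $i\ne i'$ the integer $6N^3(\omega_i-\omega_{i'})$ has absolute value below $3N^3$. It determines $i-i'$ by reduction modulo $2N$, and then it determines $i+i'$. Hence the differences $\omega_i-\omega_{i'}$ with $i\neq i'$ are pairwise at least $1/(6N^3)\ge4\sigma$ apart modulo $1$.

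Write $|t|_\Z$ for the distance from $t$ to $\Z$, and $\theta_{ij}$ for the $j$th coordinate of $\theta_i$. Define the following functions of $q$:
\begin{equation}\label{eq.clear}
\varphi_i:=\min\Big\{2\sigma,\ d_i-\sigma,\ \min_{i'\ne i,\ j}\max\big\{|\theta_{ij}-\theta_{i'j}|_\Z,\ 2\sigma-d_{i'}\big\}\Big\},\qquad
b_i:=\max\{\varphi_i/\sigma-1,\,0\}.
\end{equation}
At every $q$ some $b_i$ equals $1$. To see this, choose $c$ with $d_c(\tilde H(q))\ge3\sigma$. For each of the $3Mm$ pairs $(c',j)$, the spacing of the differences allows at most one pair $i\ne i'$ of copies of $c$ and $c'$ with $|\theta_{ij}(q)-\theta_{i'j}(q)|_\Z<2\sigma$. So some copy $i$ of $c$ has $\varphi_i(q)=2\sigma$. We can therefore define the probability vector $\bar w(q):=b(q)/\|b(q)\|_1$.

Given a point $p$, we use the notation
\[
T:=QR(H(p))^{-1},\qquad U:=\{x:\|x-p\|_p\le M\}.
\]
Then $H(p)=T\transp(I-\delta\1\1\transp)T$, so $\|y\|_p\le|Ty|\le2\|y\|_p$. Since $R(H(p))$ is triangular,
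\begin{equation}\label{eq.e1}
Te_1=\frac{\|e_1\|_p}{\sqrt{m(1-\delta m)}}\,\1.
\end{equation}
Call layer $i$ {\em present} if $\bar w_i>0$ somewhere on $U$, and {\em heavy} if $\bar w_i\ge1/(2N)$ somewhere on $U$.

\begin{lemma}\label{lem.local}
Fix $p\in\R^m$.
\begin{itemize}
\item[(i)] $|T_i(x)T^{-1}-I|=O(M^{-92})$ for all $i$ and all $x\in U$. If $i$ is present, then $T_i$ is constant on $U$ and $|\theta_i(x)-\theta_i(p)-T(x-p)|\le\zeta$ on $U$.
\item[(ii)] Distinct present layers satisfy $|\theta_{ij}(p)-\theta_{i'j}(p)|_\Z\ge\sigma/2$ for all $j$.
\item[(iii)] $\|\bar w(x)-\bar w(x')\|_1\le Ns$ for all $x,x'\in U$.
\end{itemize}
\end{lemma}

\begin{proof}
By~\eqref{eq.sc}, the matrices $\tilde H(x)$ with $x\in U$ are $O(M\eta)$-close to $H(p)$. The first claim in (i) follows from~\eqref{eq.chol} and Lemma~\ref{lem.frames}(i). By Lemma~\ref{lem.frames}(ii), each $d_i$ varies by at most $M^{-43}$ on $U$.

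Call $i$ stable if $d_i(p)>M^{-43}$. For such a layer $T_i$ is constant on $U$, so the estimate for $\theta_i$ in (i) holds. A present layer has $d_i>2\sigma$ somewhere on $U$, hence $d_i>\sigma$ on all of $U$, and so it is stable. This proves (i).

For (ii), take $x\in U$ with $\varphi_i(x)>\sigma$. Since $2\sigma-d_{i'}(x)<\sigma$, we get $|\theta_{ij}(x)-\theta_{i'j}(x)|_\Z>\sigma$. By (i), this quantity changes by at most $2\zeta$ between $x$ and $p$.

For (iii), an unstable layer has $d_i\le2M^{-43}$ and $b_i=0$ on $U$. Now let $i$ be stable, and truncate each term of the minimum in~\eqref{eq.clear} at $2\sigma$. A term with $i'$ unstable then lies in $[2\sigma-2M^{-43},2\sigma]$ on $U$. Every other term varies by at most $\max\{M^{-43},4\zeta\}$. So each $b_i$ varies by at most $2M^{-33}$ on $U$, and (iii) follows because $\|b\|_1\ge1$.
\end{proof}

\paragraph{Labels and affine functions.}
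For $q\in\R^m$ let
\[
k_i(q):=\lfloor\theta_i(q)+\tfrac12\1\rfloor\in\Z^m,\qquad\lambda_i(q):=T_i(q)^{-1}(k_i(q)-\omega_i\1).
\]
Thus $\lambda_i(q)$ is the rounding of $q$ in the lattice of layer $i$. By Lemma~\ref{lem.local}(i), $\|\lambda_i(q)-q\|_p\le\sqrt m$ whenever $q\in U$.

Take the smallest $i$ with $\bar w_i(\lambda_i(q))\ge1/(2N)$, and call $\pi:=\lambda_i(q)$ the {\em anchor} of $q$. Such an $i$ exists by Lemma~\ref{lem.local}(iii) at $p=q$, since some $\bar w_i(q)$ is at least $1/N$ and $Ns\le1/(4N)$. The anchor determines a set of {\em active} layers and their {\em weights}:
\[
J:=\{i:\bar w_i(\pi)\ge s\},\qquad w_i:=\frac{\bar w_i(\pi)}{\sum_{i'\in J}\bar w_{i'}(\pi)}\ \text{ for }i\in J,\qquad w_i:=0\ \text{ for }i\notin J.
\]
Note that $w_i\ge s$ for $i\in J$ and that $\|w-\bar w(\pi)\|_1\le2Ns$. The {\em label} of $q$ is
\[
v(q):=\big(\pi,(k_i(q))_{i\in J}\big).
\]
A bounded set of points has finitely many labels. For a label $v=(\pi,(k_i)_{i\in J})$ put $z_i(x):=k_i-T_i(\pi)x-\omega_i\1$ and define
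\begin{align}
E_v(x)&:=\frac12\sum_{i\in J}w_i|z_i(x)|^2-\frac\delta2\Big(\sum_{i\in J}w_i\ip{\1}{z_i(x)}\Big)^2,\label{eq.energy}\\
\ell_v(x)&:=\tilde\psi(\pi)-E_v(\pi)+\ip{\tilde g(\pi)-\nabla E_v(\pi)}{x-\pi},\qquad\rho_v:=\tilde H(\pi)_{11}^{1/2}.\notag
\end{align}
The Cauchy--Schwarz inequality gives $E_v\ge0$, since $\delta m\le1$.

\begin{lemma}\label{lem.labels}
Fix $p$. Let $q,q'$ satisfy $\|q-p\|_p\le M/2$ and $\|q'-p\|_p\le M/2$, and let $v=v(q)$ and $v'=v(q')$.
\begin{itemize}
\item[(i)] Every layer active in $v$ is present. Every heavy layer is active in $v$ with weight at least $1/(4N)$. The weights of $v$ and $v'$ differ by at most $5Ns$ in the $\ell_1$ norm.
\item[(ii)] If $k_i(q)=k_i(q')$ for all heavy $i$, then $v$ and $v'$ have the same anchor and weights. If $k_i(q)=k_i(q')$ for all $i$ active in $v$, then $v=v'$.
\item[(iii)] $|\ell_v(p)-\psi(p)+E_v(p)|\le\zeta$ and $\|x_v-\nabla\psi(p)+\nabla E_v(p)\|_p^*\le\zeta$.
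\end{itemize}
\end{lemma}

\begin{proof}
All the points $\lambda_i(q)$ and $\lambda_i(q')$ lie in $U$. So (i) follows from Lemma~\ref{lem.local}(iii).

For the same reason, only heavy layers can pass the test that defines the anchor. For a heavy layer $T_i$ is constant on $U$, so $k_i$ determines $\lambda_i$. This gives the first claim in (ii), and the second follows from it and (i).

For (iii), put $\bar T:=\sum_iw_iT_i(\pi)$. Then $\nabla^2E_v=\sum_iw_iT_i(\pi)\transp T_i(\pi)-\delta\bar T\transp\1\1\transp\bar T$. By Lemma~\ref{lem.local}(i) this matrix is $O(M^{-92})$-close to $H(p)$. By~\eqref{eq.sc}, the Hessian of $\psi-E_v$ therefore lies between $\pm O(M^{-92})H(p)$ on $U$. Taylor's theorem at $\pi$ and~\eqref{eq.estimates} bound both errors by $O(M^{-90})$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop.model}}
\label{subsec.proof.model}

Fix $p$. By Lemma~\ref{lem.labels}(iii) for $v(p)$, we have $F(p)\ge\psi(p)-m/8-\zeta$.

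\medskip\noindent
{\bf Step 1: only nearby labels matter.}
Let $v=v(q)$ be any label, let $\pi$ be its anchor, and put $r:=\|p-\pi\|_\pi$. Lemma~\ref{lem.local}(i), applied at $q$, gives $|z_i(\pi)|=O(\sqrt m)$ for the active layers. Hence $\|\nabla E_v(\pi)\|_\pi^*=O(\sqrt m)$. By~\eqref{eq.sc} and convexity, $\psi(p)$ exceeds the tangent of $\psi$ at $\pi$ by at least $\frac r8\min\{r,\frac1{2\eta}\}$. Since $E_v(\pi)\ge0$,
\[
\psi(p)-\ell_v(p)\ge\frac r8\min\Big\{r,\frac1{2\eta}\Big\}-O(\sqrt m)\,r-\eta.
\]
So if $\ell_v(p)\ge\psi(p)-m$, then $r=O(\sqrt m)$, and by~\eqref{eq.sc}
\begin{equation}\label{eq.near}
\|\pi-p\|_p=O(\sqrt m),\qquad\|q-p\|_p=O(\sqrt m).
\end{equation}
For such a label Lemma~\ref{lem.labels}(iii) gives $\ell_v(p)\le\psi(p)+\zeta$. This proves (a). It also shows that~\eqref{eq.near} holds for every $v\in V(p)$, which gives the claim about $\rho_v$ in (c).

\medskip\noindent
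{\bf Step 2: a nearly maximal label is a rounding with a margin.}
Let $v=v(q)\in V(p)$ have active set $J$, weights $w$, and integer vectors $k_i$. Put $z_i:=k_i-\theta_i(p)$ and $S_v:=\sum_{i\in J}w_i\ip{\1}{z_i}$. By~\eqref{eq.near}, $|z_i|=O(\sqrt m)$ and $|S_v|=O(m)$. We claim that
\begin{equation}\label{eq.margin}
|z_{ij}-\delta S_v|\le\frac12-\frac{\delta s}4\qquad\text{for all }i\in J\text{ and all }j.
\end{equation}

For fixed $j$, the numbers $z_{ij}$ with $i\in J$ all lie within $\frac12+\zeta$ of the $j$th coordinate of $T(q-p)$. By Lemma~\ref{lem.local}(ii) they are at least $\sigma/2$ apart modulo $1$. So they differ by at most $1-\sigma/2$, and the interval
\[
Y_j:=\bigcap_{i\in J}\big[z_{ij}-\tfrac12,\ z_{ij}+\tfrac12\big]
\]
has length at least $\sigma/2$.

Fix $j$, and let $i\in J$ minimize $z_{ij}$. Let $y_j:=z_{ij}+\frac12+\frac\sigma4$, and for $l\ne j$ let $y_l$ be the midpoint of $Y_l$. Put $q':=p+T^{-1}y$ and $v':=v(q')$, so that $\|q'-p\|_p=O(\sqrt m)$. By Lemma~\ref{lem.local}(i) and (ii), $k_i(q')=k_i+e_j$, and $k_{i'}(q')=k_{i'}$ for all other $i'\in J$. If we make this change of integer vectors in~\eqref{eq.energy} and keep the weights $w$, then the value at $p$ increases by
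\[
D:=w_i\Big(z_{ij}+\frac12-\delta S_v-\frac{\delta w_i}2\Big).
\]
On the other hand $\ell_{v'}(p)\le\ell_v(p)+\gamma_0$, so Lemma~\ref{lem.labels}(iii) gives $E_{v'}(p)-E_v(p)\ge-2\gamma_0$. There are two cases.

\smallskip\noindent
{\em Case 1: $i$ is not heavy.} By Lemma~\ref{lem.labels}(i) and (ii), $v'$ has the same anchor and weights as $v$. Thus $D=E_{v'}(p)-E_v(p)\ge-2M^{-75}$, while $\delta w_i^2\ge\delta s^2=M^{-73}$.

\smallskip\noindent
{\em Case 2: $i$ is heavy.} The weights of $v'$ differ from $w$ by at most $5Ns$, and every present layer $i'$ has $|k_{i'}(q')-\theta_{i'}(p)|=O(\sqrt m)$. So changing the weights alters~\eqref{eq.energy} at $p$ by $O(mNs)$. Thus $D\ge-O(M^{-26})$, while $\delta w_i^2\ge\delta/(16N^2)\ge M^{-20}$.

\smallskip
In both cases $D\ge-\delta w_i^2/4$, and therefore $z_{ij}-\delta S_v\ge-\frac12+\frac{\delta s}4$. By the choice of $i$, this holds for all layers in $J$. The upper bound in~\eqref{eq.margin} follows in the same way, by taking $i$ to maximize $z_{ij}$ and $y_j:=z_{ij}-\frac12-\frac\sigma4$.

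\medskip\noindent
{\bf Step 3: counting.}
Suppose $\|T(x-p)-\delta S_v\1\|_\infty\le\delta s/8$. By~\eqref{eq.margin} and Lemma~\ref{lem.local}(i), $k_i(x)=k_i$ for all $i\in J$. Lemma~\ref{lem.labels}(ii) then gives
\begin{equation}\label{eq.recover}
v(x)=v\qquad\text{whenever}\quad\|T(x-p)-\delta S_v\1\|_\infty\le\delta s/8.
\end{equation}
Since $|\delta S_v|\le\sigma/8$, this and~\eqref{eq.e1} prove (d).

By~\eqref{eq.recover}, every $v\in V(p)$ is the label of a point of the segment $\{p+\tau T^{-1}\1:|\tau|\le\sigma/8\}$. For a present layer $i$, the function $\theta_{ij}$ is affine on this segment and differs from $\theta_{ij}(p)$ by less than $\sigma/4$. So the $j$th coordinate of $k_i$ changes at most once along the segment, and only if $|\theta_{ij}(p)-\frac12|_\Z<\sigma/4$. By Lemma~\ref{lem.local}(ii), for each $j$ this happens for at most one present layer. Hence the tuple of vectors $k_i$ of the present layers takes at most $m+1$ values on the segment. By Lemma~\ref{lem.labels} the same is true of the label. This proves (b).

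Finally, $\nabla E_v(p)=-\sum_iw_iT_i(p)\transp(z_i-\delta S_v\1)$. Thus Lemma~\ref{lem.labels}(iii), Lemma~\ref{lem.local}(i), and~\eqref{eq.e1} give
\[
\frac{\ip{e_1}{x_v-\nabla\psi(p)}}{\|e_1\|_p}=\sqrt{\frac{1-\delta m}m}\;S_v+O(\zeta).
\]
For distinct $v,v'\in V(p)$ we have $|S_v-S_{v'}|=O(m)$, and $|S_v-S_{v'}|>s/8$ by~\eqref{eq.recover}. This proves (c).\qed

\subsection{Proof of Theorem~\ref{thm.main}}
\label{subsec.proof.main}

We apply Proposition~\ref{prop.model} to a smoothing of the support function $h$ of $K$. A level set of the conjugate of the resulting model approximates $K$. Its faces are products of two simplices, and a small perturbation triangulates them. The argument below works directly with the resulting points.

\medskip\noindent
{\bf Step 1: smoothing.}
Let $X$ be uniform on $K$ and $\Lambda(y):=\log\mathbb E\,e^{\ip{y}{X}}$. The Hessian of $\Lambda$ is the covariance matrix of a distribution on $K$, so it lies between $0$ and $m^2I$. By~\cite[Lemmas 1 and 2]{BubeE15}, $|D^3\Lambda[z,z,z]|\le2(D^2\Lambda[z,z])^{3/2}$ everywhere. Moreover
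\begin{equation}\label{eq.laplace}
h(y)-1-m\log(1+2m|y|)\le\Lambda(y)\le h(y).
\end{equation}
For the lower bound, shrink $K$ by the factor $1/(1+2m|y|)$ toward a maximizer of $\ip{y}{\cdot}$, and note that $\ip{y}{\cdot}\ge h(y)-1$ on the shrunken copy.

For a large absolute constant $C_1$ put
\[
M:=\lceil C_1m^2\log(m/\eps)\rceil,\quad\alpha:=\frac\eps{4M},\quad\kappa:=\eta^{-2}=M^{280},\quad\psi(p):=\kappa\Big(\Lambda(p/\alpha)+\frac{|p|^2}2\Big).
\]
Then~\eqref{eq.assume} holds with $\Gamma=\kappa(1+m^2/\alpha^2)$, because $\log(\Gamma/\eta)=O(\log(M/\eps))$. Apply Proposition~\ref{prop.model}, and let $V$ be the finite set $\{v(q):|q|\le3M\}$. By part (d), $V(p)\subseteq V$ whenever $|p|\le2M$.

For $v\in V$, move the number $-\ell_v(0)-\kappa M^2/2$ away from zero by $\gamma_0/4$ and call the result $\beta_v$. Thus $|\beta_v|\ge\gamma_0/4$. Let
\[
G(p):=\max_{v\in V}\big(\ip{x_v}{p}-\beta_v\big).
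\]
For $|p|\le2M$, every $v$ within $\gamma_0/2$ of this maximum belongs to $V(p)$. By~\eqref{eq.laplace} and Proposition~\ref{prop.model}(a), $G(p)/\kappa$ is then within $2M$ of $h(p)/\alpha+(|p|^2+M^2)/2$. Hence
\begin{equation}\label{eq.ray}
\left|\frac{G(tu)}{\kappa t}-\frac{h(u)}\alpha-M-\frac{(t-M)^2}{2t}\right|\le4\qquad\text{for }|u|=1,\ t\in[M/2,2M].
\end{equation}

\medskip\noindent
{\bf Step 2: the points.}
Put $\nu:=\alpha M^{-730}/\kappa$. By a {\em pair} we mean $(v,v')\in V\times V$ with $\beta_v<0<\beta_{v'}$. For each pair define
\[
c_{vv'}:=\frac{\ip{e_1}{x_v-x_{v'}}^2}{\rho_v^2},\quad
D_{vv'}:=\frac1{|\beta_v|}+\frac1{|\beta_{v'}|}+\nu c_{vv'},\quad
a_{vv'}:=\frac1{D_{vv'}}\left(\frac{x_v}{|\beta_v|}+\frac{x_{v'}}{|\beta_{v'}|}\right).
\]
The set $A$ will be a multiple of $\{a_{vv'}\}$.

Fix a unit vector $u$. Let $g$ be the minimum of $G(tu)/t$ over $t\in[M/2,2M]$, let $t$ attain it, and put $p:=tu$. By~\eqref{eq.ray},
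\begin{equation}\label{eq.g}
|g/\kappa-h(u)/\alpha-M|\le4,\qquad|t-M|\le M/4.
\end{equation}
In particular $g\nu\le2M^{-729}$. Let
\[
\Delta_v:=g-\ip{x_v}{u}+\beta_v/t\ge0,\qquad\chi_v:=\Delta_v/|\beta_v|.
\]
For $t'\in\{M/2,2M\}$, inequality~\eqref{eq.ray} gives $G(t'u)/t'\le g+\kappa M$, and so $\beta_v(1/t-1/t')\le\Delta_v+\kappa M$. Choosing $t'$ according to the sign of $\beta_v$, we obtain
\begin{equation}\label{eq.beta}
|\beta_v|\le4M(\Delta_v+\kappa M).
\end{equation}
If $\chi_v\le M^{-360}$, then~\eqref{eq.beta} gives $\Delta_v\le5M^{-78}$, and so $t\Delta_v\le\gamma_0/2$. Therefore
\begin{equation}\label{eq.chi}
\chi_v\le M^{-360}\quad\Longrightarrow\quad v\in V(p).
\end{equation}

For every pair, the terms $\pm1/t$ in $\chi_v$ and $\chi_{v'}$ cancel. This gives the identity
\begin{equation}\label{eq.identity}
D_{vv'}\big(g-\ip{u}{a_{vv'}}\big)=\chi_v+\chi_{v'}+g\nu c_{vv'}.
\end{equation}
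The function $\tau\mapsto\max_v(\ip{x_v}{u}-\tau\beta_v)$ has a local minimum at $1/t$, and no $\beta_v$ is zero. So some pair has $\Delta_v=\Delta_{v'}=0$. For this pair $D_{vv'}\ge1/(4\kappa M^2)$ by~\eqref{eq.beta}, and $c_{vv'}\le2M^2$ by Proposition~\ref{prop.model}(c). Let $\bar g$ be the maximum of $\ip{u}{a_{vv'}}$ over all pairs. Then~\eqref{eq.identity} shows that
\begin{equation}\label{eq.gbar}
g-M^{-444}\le\bar g\le g.
\end{equation}
In particular $\bar g\ge\kappa/\alpha$, so $\bar g\nu\ge M^{-730}$.

\medskip\noindent
{\bf Step 3: the caps.}
Call a pair {\em high} if $\ip{u}{a_{vv'}}\ge\bar g-M^{-870}$. For a high pair, \eqref{eq.identity} and~\eqref{eq.gbar} give
\[
\chi_v+\chi_{v'}+g\nu c_{vv'}\le2M^{-444}(8M^{75}+\nu c_{vv'}).
\]
Since $g\ge1$, it follows that $\chi_v+\chi_{v'}\le16M^{-369}$. By~\eqref{eq.chi}, both labels of a high pair lie in $V(p)$. Consequently $D_{vv'}\le9M^{75}$ for high pairs.

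Order $V(p)$ by the numbers $\xi_v:=\ip{e_1}{x_v}/\|e_1\|_p$. By Proposition~\ref{prop.model}(c) they are at least $M^{-31}$ apart, and $c_{vv'}=(\xi_v-\xi_{v'})^2+O(M^{-136})$ for pairs in $V(p)$. Suppose that two high pairs $(v_1,v_1')$ and $(v_2,v_2')$ satisfy $\xi_{v_1}<\xi_{v_2}$ and $\xi_{v_1'}>\xi_{v_2'}$. Then
\[
c_{v_1v_1'}+c_{v_2v_2'}-c_{v_1v_2'}-c_{v_2v_1'}=2(\xi_{v_2}-\xi_{v_1})(\xi_{v_1'}-\xi_{v_2'})+O(M^{-136})\ge M^{-62}.
\]
For every pair, the number $N_{vv'}:=D_{vv'}(\bar g-\ip{u}{a_{vv'}})$ is nonnegative. It is the sum of $\bar g\nu c_{vv'}$, a function of $v$, and a function of $v'$. Hence
\[
18M^{-795}\ge N_{v_1v_1'}+N_{v_2v_2'}\ge N_{v_1v_1'}+N_{v_2v_2'}-N_{v_1v_2'}-N_{v_2v_1'}\ge\bar g\nu M^{-62}\ge M^{-792},
\]
which is a contradiction.

So the high pairs form a chain in the product of the two ordered sets $\{v\in V(p):\beta_v<0\}$ and $\{v\in V(p):\beta_v>0\}$. These sets have at most $m+1$ elements in total, by Proposition~\ref{prop.model}(b). Hence there are at most $m$ high pairs. As $u$ was arbitrary, the set $\{a_{vv'}\}$ is $M^{-870}$-simplicial.

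Finally, \eqref{eq.g} and~\eqref{eq.gbar} give $h(u)\le\alpha\bar g/\kappa\le h(u)+\eps/2\le(1+\eps/2)h(u)$. Let $A$ consist of the points $a_{vv'}$ multiplied by $\alpha/(\kappa(1+\eps/2))$. Then $(1-\eps)K\subseteq\conv(A)\subseteq K$, and $A$ is $\eps M^{-1152}$-simplicial.\qed

\section{Optimization over the approximating polytope}
\label{sec.algos}

The set $A$ is in general too large to list. We first show that it can be accessed efficiently, and then turn to two classical algorithms.

\subsection{An exact linear optimization oracle}

We count membership queries and operations on real numbers, including floor, square root, exponential, and logarithm. We use the following consequence of the algorithms of Lov\'asz and Vempala~\cite{LovaV06} for sampling and integrating log-concave functions. Given a membership oracle for $K$ with $\B\subseteq K\subseteq m\B$, a vector $y$, and $t,t'\in(0,1)$, one can compute with probability at least $1-t'$:
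\begin{itemize}
\item the value $\Lambda(y)$ to within $t$;
\item a matrix $t$-close to the covariance $\nabla^2\Lambda(y)$;
\item the mean $\nabla\Lambda(y)$ to within $t$ in the norm induced by $\nabla^2\Lambda(y)^{-1}$.
\end{itemize}
The running time is polynomial in $m$, $\log(2+|y|)$, $1/t$, and $\log(1/t')$.

\begin{theorem}\label{thm.oracle}
Suppose $K$ satisfies $\B\subseteq K\subseteq m\B$ and is given by a membership oracle. There is an algorithm that takes a random seed and a unit vector $u$, is otherwise deterministic, and has running time and seed length polynomial in $m$ and $\log(1/\eps)$. With probability at least $1-2^{-m}$, the seed determines a set $A$ as in Theorem~\ref{thm.main} such that, for all $u$ simultaneously, the algorithm returns a vertex of $\conv(A)$ that maximizes $\ip{u}{\cdot}$.
\end{theorem}

\begin{proof}
We use the notation of Section~\ref{subsec.proof.main}. The seed consists of the offsets in Lemma~\ref{lem.frames}, which fail with probability at most $2^{-M}$, and one random string for the estimation procedure above.

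For $|q|\le4M$, define $\tilde\psi(q),\tilde g(q),\tilde H(q)$ as follows. Round $q$ to a point $\hat q\in e^{-M}\Z^m$, and run the procedure at $y=\hat q/\alpha$ with accuracy $\eta/(10\kappa)$, always with the same string. Since $\Gamma/\eta\le e^{M/8}$, the rounding contributes an error much smaller than $\eta$. There are $e^{O(mM)}$ grid points. By a union bound, time polynomial in $M$ suffices for~\eqref{eq.estimates} to hold for all $|q|\le4M$ with probability at least $1-2^{-M}$. For $|q|>4M$ take the exact values, which are never evaluated.

The seed now determines $A$. For $|q|\le3M$, the formulas of Section~\ref{sec.main} compute $v=v(q)$, $x_v$, $\beta_v$, and $\rho_v$ in time polynomial in $M$. Given $u$, compute the labels of the points
\[
t'u+\tau'e_1/\tilde H(t'u)_{11}^{1/2},\qquad t'\in[M/2,2M],\quad\tau'\in[-1,1],\quad t',\tau'\in M^{-200}\Z.
\]
All these labels lie in $V$. Among the pairs formed from them, find one that maximizes $\ip{u}{a_{vv'}}$, and return the corresponding point of $A$.

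Let $p=tu$ be as in Step 2 of Section~\ref{subsec.proof.main}. A pair that is optimal among all pairs is high, so its labels lie in $V(p)$. It remains to check that our list contains $V(p)$. The inequality $\ip{\nabla^2\Lambda(y)y}{y}\le m$ of~\cite{Chew21} gives $\|u\|_p^2\le\kappa(m/t^2+1)\le2M^{280}$. By~\eqref{eq.sc} and~\eqref{eq.estimates}, every point $p+\tau e_1/\|e_1\|_p$ with $|\tau|\le1$ is therefore within $\|\cdot\|_p$-distance $O(M^{-60})$ of a listed point. Proposition~\ref{prop.model}(d) completes the proof.
\end{proof}

\subsection{Frank-Wolfe algorithm with away steps}

Let $f^\star$ be the minimum of $f$ over $\conv(A)$. Start the Frank-Wolfe algorithm with away steps at a vertex and use the step sizes of~\cite{GutmP18}. By~\cite[Proposition 3]{GutmP18}, its iterates satisfy
\[
f(u_k)-f^\star\le\left(1-\frac{\mu_{f,A}}{16L_{f,A}}\right)^{k/2}(f(u_0)-f^\star).
\]
In the norm whose unit ball is $K-K$ we have $\diam(K)=\width(K)=1$. So Corollary~\ref{cor.cond} gives a rate with no geometric constant other than $m$ and $\eps$.

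\begin{corollary}
Let $K$ and $A$ be as in Corollary~\ref{cor.phi}. Suppose $f$ is $L_f$-smooth and $\mu_f$-strongly convex on $K$, with $\mu_f>0$, in the norm whose unit ball is $K-K$. Then the Frank-Wolfe algorithm with away steps on $\conv(A)$ satisfies
\[
f(u_k)-f^\star\le\left(1-\frac{\mu_f}{16L_f}\cdot\frac{\eps^2}{(m\log(m/\eps))^{2C}}\right)^{k/2}(f(u_0)-f^\star).
\]
\end{corollary}

In the setting of Theorem~\ref{thm.oracle}, each iteration needs one gradient, one call to the oracle, and a pass over the vertices found so far.

\subsection{Simplex method}

Consider maximizing $\ip{c}{x}$ over a simple polytope $P=\{x:\ip{a}{x}\le1\text{ for all }a\in A\}$ with no redundant constraints. At a vertex, write $c=\sum y_aa$, where the sum is over the $m$ tight constraints. If the vertex is not optimal, Dantzig's rule releases a constraint with the most negative $y_a$.

\begin{proposition}
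Let $K\subseteq\R^m$ be a convex body whose John ellipsoid is centered at the origin. There is a simple polytope $P$ of the above form, with $K\subseteq P\subseteq(1-\eps)^{-1}K$, on which Dantzig's rule reaches an optimal vertex in at most $\eps^{-1}(m\log(m/\eps))^{O(1)}$ pivots, for every $c$ and every starting vertex.
\end{proposition}

\begin{proof}
By linear invariance we may assume $\B\subseteq K\subseteq m\B$. Then the polar body satisfies $\B\subseteq mK^\circ\subseteq m\B$. After rescaling, Theorem~\ref{thm.main} gives a $(\gamma/m)$-simplicial vertex set $A$ with $(1-\eps)K^\circ\subseteq\conv(A)\subseteq K^\circ$. Let $P:=\conv(A)^\circ$. This polytope is simple, and its vertices satisfy $1\le|x|\le2m$. So at a vertex every slack $s_a(x):=1-\ip{a}{x}$ is either zero or in $[\gamma/m,3m]$. Put $\vartheta:=3m^2/\gamma$. We now follow~\cite{KitaM13}.

Let $x^\star$ be an optimal vertex and $\Delta(x):=\ip{c}{x^\star-x}$. At a nonoptimal vertex $x$ we have $\Delta(x)=-\sum y_as_a(x^\star)\le3m^2\max(-y_a)$. The pivot gains at least $(\gamma/m)\max(-y_a)$. So each pivot multiplies $\Delta$ by at most $1-1/(m\vartheta)$.

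We also have $\Delta(x)=\sum y_a^\star s_a(x)$, where $y^\star\ge0$ are the multipliers of the $m$ constraints tight at $x^\star$. One of these constraints has $y_a^\star s_a(x)\ge\Delta(x)/m>0$. After $O(m\vartheta\log(m\vartheta))$ pivots, every later vertex $x'$ has $\Delta(x')<\Delta(x)/(m\vartheta)$. Then $s_a(x')<s_a(x)/\vartheta\le\gamma/m$, so $s_a(x')=0$. Thus a constraint that is tight at $x^\star$ and slack at $x$ has become tight for good. This can happen at most $m$ times, so the number of pivots is $O(m^2\vartheta\log(m\vartheta))$.
\end{proof}

\end{document}
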